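# On turning convergent multigrid methods into optimal hierarchical bases

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Multigrid methods rest on redundant space decompositions, and hierarchical basis methods on direct ones. We prove that on quasi-uniform meshes in two and three dimensions the redundancy can be removed. We assume that the matrix is symmetric positive definite, and that the multigrid method has local components, coarsens in all directions, and converges uniformly. Then there is a hierarchical basis that is orthonormal in energy up to any fixed tolerance and whose transform costs $O(n)$ operations. Nothing is assumed about the size of the matrix entries, the stability of interpolation, or an underlying differential equation, and overlapping block smoothers are allowed. The coarse spaces of the basis need not be the given ones, and we do not analyze the cost of computing it. As an application, we obtain parameter-robust optimal hierarchical bases for $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems on convex polyhedra.

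KEY WORDS: hierarchical basis, multigrid, two-level methods, frames, optimal preconditioners

## 1. Introduction

This paper asks whether hierarchical basis methods can solve, at optimal cost, the problems that multigrid solves at optimal cost.

Falgout, Vassilevski and Zikatanov [8] described two-level hierarchical basis methods and two-grid methods by one sharp identity. Their Corollaries 4.2 and 4.3 show that every convergent two-grid method contains a good direct decomposition: the coarse space has a complement, at a nontrivial angle to it, on which the smoother is efficient. However, that complement is defined by a generally dense projection and comes without a basis. Moreover, the constants of successive two-level splittings may multiply. For the classical basis the gap is real. Its condition number for the Laplacian grows like $\log^2h^{-1}$ in two dimensions [22] and like $h^{-1}$ in three [17], while that of the redundant BPX preconditioner [4] is bounded [18].

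Our main result is Theorem 5.1. Let $A$ be a symmetric positive definite (s.p.d.) matrix on a quasi-uniform mesh in dimension $d=2$ or $3$. Let $B$ be a multigrid preconditioner that is local in the sense of Definition 2.2 and spectrally equivalent to $A^{-1}$. Then, for every fixed $\varepsilon\in(0,1)$, there are *square* matrices $\Phi$ and $\widehat\Phi$ with

$$(1-\varepsilon)B\preceq\Phi\Phi^T\preceq B,\qquad \|\widehat\Phi^TA\widehat\Phi-I\|\le\varepsilon .$$

Both can be applied in $O(n)$ operations. For any fixed $\alpha<2$, they can be chosen so that only $O(nD^{-\alpha})$ of their columns have support of diameter greater than $D$.

Earlier constructions use the structure of a particular class of problems. Stable completions [5], wavelet-stabilized hierarchical bases [20] and finite element wavelets [6] start from stable bases on each level and an explicit initial complement. Operator-adapted wavelets [19] require Poincaré-type inequalities and lose logarithmic factors in cost. Approximate Cholesky factors of linear size exist for block diagonally dominant matrices [16]. Polynomial stabilization [2] needs a good direct splitting to begin with. We know of no earlier result that derives an optimal basis from multigrid convergence alone. The difference matters most for overlapping smoothers [1, 14], which are redundant even within one level.

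Following Griebel [9], we regard a multigrid method as a generating system, or frame. Discarding and rescaling elements can make a frame nearly square [3], but in general it cannot make it square. For example, the $n+1$ vertices of a centered regular simplex form a tight frame, and any $n$ of them have a Gram matrix of condition number $n+1$. We therefore *rotate* the frame, by local orthogonal transformations, until each element is either almost zero or part of a stable basis.

Rotations inside boxes of side $R$ leave about $R^{d-1}$ elements per box undecided, which leads to the cost of nested dissection. The key step is to show that further rotations across the faces reduce this number to about $R^{d-2}$. The total cost is then linear because $2(d-2)<d$. Rotating across interfaces before coarsening is the idea of Vidal's entanglement renormalization [21], made rigorous for certain translation-invariant models in [11]. A similar reduction from faces to edges, supported by observed ranks, underlies the factorization of Ho and Ying [13]. Here the reduction is proved from locality and a spectral gap.

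The result is an existence theorem, and its constants are large. It does not cover semicoarsening or graded meshes. In three dimensions it allows more basis vectors of large support than classical wavelet bases have.

Section 2 fixes the setting. Section 3 contains a lemma on commutators, which is used in Section 4 to construct the rotations. The main theorem is proved in Section 5 and applied in Section 6.

## 2. Preliminaries

Throughout, $d\in\{2,3\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $[X,Y]=XY-YX$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. For nonsingular symmetric $X$, the matrix $\operatorname{sgn}X$ is obtained by replacing each eigenvalue by its sign.

### 2.1. Reach and local rank

A *lattice space* is a Euclidean coordinate space in which each coordinate is assigned to a site of $\mathbb Z^d$. Its *multiplicity* is the largest number of coordinates at one site. Distances are measured in the maximum norm. A *cube of side $r$* is a translate of $\{0,\dots,r-1\}^d$. For a set $\omega$ of sites, $\chi_\omega$ is the orthogonal projection onto the coordinates in $\omega$.

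A matrix $X$ between lattice spaces has *reach* at most $s$ if its entries vanish between sites at distance greater than $s$. Let $\operatorname{rk}_r(X)$ be the largest rank of $\chi_\omega X$ or $X\chi_\omega$ over all cubes $\omega$ of side $r$. Covering one cube by others gives

$$\operatorname{rk}_u(X)\le\lceil u/r\rceil^d\operatorname{rk}_r(X).\tag{2.1}$$

The following class is a variant of the hierarchical matrices of [10].

**Definition 2.1.** We write $X\in\mathcal H(m)$ if for every integer $r\ge1$ there is a splitting $X=N_r+L_r$ in which $N_r$ has reach at most $2r$ and $\operatorname{rk}_r(L_r)\le m$.

No bound on the norms of $N_r$ and $L_r$ is required.

**Lemma 2.1.** *(a) Let $X,Y\in\mathcal H(m)$ act between spaces of multiplicity at most $k$. Then $X^T$, $X+Y$ and $XY$, when defined, lie in $\mathcal H(C(m+k))$, where $C$ depends only on $d$.*

*(b) Let $X\in\mathcal H(m)$ act on one lattice space, and let $p$ be a polynomial of degree at most $t$. Then $p(N_r)$ has reach at most $2rt$, and*

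$$\operatorname{rk}_u\big(p(X)-p(N_r)\big)\le t\,m\,\lceil u/r+4t\rceil^d .$$

*Proof.* In (a), only the product needs an argument. For $r=1$ take $N_1=0$. For $r\ge2$ split $X=N+L$ and $Y=N'+L'$ at scale $\lfloor r/2\rfloor$. Then $NN'$ has reach at most $2r$, and

$$XY-NN'=LY+NL'=XL'+LN'.$$

Use the first expression for $\chi_\omega$ on the left and the second for $\chi_\omega$ on the right, and apply (2.1).

For (b), the identity $X^i-N_r^i=\sum_{j<i}N_r^jL_rX^{i-1-j}$ gives $p(X)-p(N_r)=\sum_{j<t}N_r^jL_rY_j$ for some matrices $Y_j$. If $\omega$ has side $u$, then $\chi_\omega N_r^j=\chi_\omega N_r^j\chi_{\omega'}$ for a cube $\omega'$ of side $u+4rt$. Now apply (2.1). Multiplication by $\chi_\omega$ on the right is treated in the same way. □

### 2.2. Local multigrid methods

Lengths are measured in units of the fine mesh size.

**Definition 2.2.** Let $b\ge1$ be an integer. A *$b$-local multigrid method* for an s.p.d. matrix $A$ consists of lattice spaces $V_l,W_l$ for $0\le l\le J$, with $V_0=\mathbb R^n$, and of matrices $G_l:W_l\to V_l$ and, for $l\ge1$, $P_l:V_l\to V_{l-1}$. We require that:

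1. all sites lie in $\{0,\dots,H-1\}^d$, where $H=2^J$ and $H^d\le bn$;
2. every cube of side $2^l$ contains at most $b$ coordinates of $V_l$ and at most $b$ of $W_l$;
3. $A$ has reach at most $b$, and $P_l$ and $G_l$ have reach at most $b2^l$.

Its preconditioner is $B=B_0$, where

$$B_J=G_JG_J^T,\qquad B_l=G_lG_l^T+P_{l+1}B_{l+1}P_{l+1}^T.\tag{2.2}$$

Thus $B$ approximates $A^{-1}$ and corresponds to $B^{-1}$ in [8]. The definition restricts only dimensions and sparsity patterns.

Additive methods such as BPX have the form (2.2). Symmetric V-cycles with Galerkin coarse matrices $A_l$ also lead to it. By the computation in [8, Lemma 2.2], the V-cycle with smoothers $M_l$ and interpolation matrices $P'_l$ satisfies

$$B^V_l=\overline M_l^{-1}+P_{l+1}B^V_{l+1}P_{l+1}^T,\qquad P_{l+1}=(I-M_l^{-T}A_l)P'_{l+1},\tag{2.3}$$

where $\overline M_l^{-1}=M_l^{-1}+M_l^{-T}-M_l^{-T}A_lM_l^{-1}$.

Consider a Jacobi or additive Schwarz smoother, damped so that $M_l\succeq A_l$. Then $M_l^{-1}=G_lG_l^T$, where $G_l$ collects the scaled inverse square roots of the patch matrices, and $M_l^{-1}\preceq\overline M_l^{-1}\preceq2M_l^{-1}$. The exact coarsest solve counts as a single patch. Induction gives $B\preceq B^V_0\preceq2B$. Hence, if the V-cycle has convergence factor $\varrho<1$ in energy,

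$$\tfrac12(1-\varrho)A^{-1}\preceq B\preceq A^{-1}.\tag{2.4}$$

Point or overlapping block Gauss–Seidel with a bounded number of colors is covered by applying (2.3) once for each color.

Expanding (2.2) gives

$$B=FF^T,\qquad F=[F_0,\dots,F_J],\qquad F_l=P_1\cdots P_lG_l.\tag{2.5}$$

The columns of $F$ form the frame of the method. The matrices $P_l$ and $G_l$ have $O(2^{-dl}n)$ nonzeros, so $F$ and $F^T$ can be applied in $O(n)$ operations.

**Lemma 2.2.** *The coordinates of $W=\bigoplus_lW_l$ can be assigned to sites in $\{0,\dots,H-1\}^d$ so that $W$ has multiplicity at most $2b$ and $F\in\mathcal H(m)$, where $m$ depends only on $b$ and $d$. Also $A\in\mathcal H(m)$.*

*Proof.* For $l\ge1$, move the coordinates of $W_l$ in the dyadic cube $2^la+[0,2^l)^d$ to the site $2^la+2^{l-1}(1,\dots,1)$. Different pairs $(l,a)$ give different sites, so the multiplicity is at most $2b$. After this move $F_l$ has reach at most $4b2^l$.

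Given $r$, let $l\ge0$ be minimal with $4b2^l>r$. Let $N_r$ consist of the columns of $F$ from levels below $l$, and $L_r$ of the others. Then $N_r$ has reach at most $r$. If $l>J$, then $L_r=0$. Otherwise, let $\omega$ be a cube of side $r$.

The matrix $L_r$ has the left factor $P_1\cdots P_l$, whose reach is at most $2b2^l$. Hence $\operatorname{rank}\chi_\omega L_r\le b(8b)^d$. If $l\ge1$, the coordinates of all levels from $l$ on lie in $2^{l-1}\mathbb Z^d$. If $l=0$, then $r<4b$. In both cases $L_r\chi_\omega$ has at most $2b(8b)^d$ nonzero columns.

For $A$, take $N_r=A$ if $r\ge b$ and $N_r=0$ otherwise. □

### 2.3. Hierarchical bases

**Definition 2.3.** A matrix $\Phi$ with linearly independent columns in $V_0=\mathbb R^n$ is a *$(C,\alpha)$-hierarchical basis* of its range if:

1. $\Phi$ and $\Phi^T$ can be applied in at most $Cn$ operations;
2. for every $D\ge1$, at most $CnD^{-\alpha}$ columns have support of diameter greater than $D$.

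Sorting the columns by diameter gives nested spaces whose dimensions decay geometrically, with a direct two-level splitting between consecutive spaces. The classical hierarchical basis has $\alpha=d$.

## 3. A commutator lemma

A matrix that nearly commutes with $Y$ need not nearly commute with a given spectral projection of $Y$. The next lemma shows that a suitable spectral cut loses only a logarithm. It rests on the triangular truncation bound of Kwapień and Pełczyński [15], a standard tool for commutator estimates [7].

**Lemma 3.1.** *Let $\Theta$ be symmetric with $\|\Theta\|\le1$, let $Y$ be symmetric positive semidefinite of rank at most $q$, and let $\tau_0>0$. There is a $\tau\in(0,\tau_0)$ such that the spectral projection $\Pi_\tau$ of $Y$ onto the eigenvalues greater than $\tau$ satisfies*

$$\|(I-\Pi_\tau)\Theta\Pi_\tau\|_F^2\le\frac{\lceil\log_2(q+1)\rceil}{\tau_0}\,\big\|[Y,\Theta]\big\|_1 .$$

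*Proof.* Let $y_0<y_1<\cdots$ be the distinct eigenvalues of $Y$, of which there are at most $q+1$. Let $E_i$ be their spectral projections, and put $T=\sum_{i>j}E_i\Theta E_j$.

Repeated bisection of the index set writes $T$ as a sum of $\lceil\log_2(q+1)\rceil$ matrices, each a direct sum of blocks of $\Theta$. Hence $\|T\|\le\lceil\log_2(q+1)\rceil$. Since $E_i[Y,\Theta]E_j=(y_i-y_j)E_i\Theta E_j$,

$$\int_0^\infty\|(I-\Pi_\tau)\Theta\Pi_\tau\|_F^2\,d\tau=\sum_{i>j}(y_i-y_j)\|E_i\Theta E_j\|_F^2=\operatorname{tr}\big(T^T[Y,\Theta]\big)\le\|T\|\,\big\|[Y,\Theta]\big\|_1 .$$

Choose $\tau\in(0,\tau_0)$ at which the integrand does not exceed its mean over that interval. □

The matrix $Y$ will come from a classical fact about two subspaces [12].

**Lemma 3.2.** *If $\Theta$ and $\sigma$ are symmetric and orthogonal, then $(\Theta-\sigma\Theta\sigma)^2$ commutes with $\Theta$.*

*Proof.* The square equals $2I-(\Theta\sigma)^2-(\sigma\Theta)^2$. Conjugation by $\Theta$ exchanges $\Theta\sigma$ and $\sigma\Theta$. □

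## 4. Orthogonal splitting results

We now separate the positive and negative invariant subspaces of a matrix in $\mathcal H(m)$ by a fast orthogonal transformation.

### 4.1. Analysis of one step

**Theorem 4.1.** *There is a constant $c_0\ge1$, depending only on $d$, with the following property. Let $X\in\mathcal H(m)$ be symmetric on a lattice space of multiplicity at most $k$, where $k,m\ge1$, and let its eigenvalues have moduli in $[g,1]$ with $g>0$. Let $0<\varepsilon\le\frac12$, and let $R\ge2$ be an integer. Let $t$ be the least odd integer with $t\ge c_0g^{-2}\log(kR/\varepsilon)$, put $\lambda=c_0t^4\varepsilon^{-4}$, and assume $R\ge16t$. Finally, let $Z$ be a matrix with $\operatorname{rank}Z\chi_\omega\le m$ for all cubes $\omega$ of side $2R$.*

*Then there are an orthogonal matrix $U=[U_+,U_-,U_c]$ and a symmetric matrix $X'$ such that:*

1. *each column of $U$ has a label $a\in\mathbb Z^d$, for which $Ra+[0,R)^d$ contains a coordinate, and is supported in $Ra+[0,2R)^d$;*
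2. *$ZU_+=0$ and $ZU_-=0$;*
3. *the eigenvalues of $X'$ have moduli in $[\frac12,1]$, and*
$$\big\|U^T(\operatorname{sgn}X)U-\operatorname{diag}(I,-I,\operatorname{sgn}X')\big\|\le\varepsilon;$$
4. *with the labels of the columns of $U_c$ as sites, $X'\in\mathcal H(\lambda m)$, and the multiplicity is at most $\lambda(kR^{d-2}+mR^d)$.*

*Proof.* In this proof $C$ denotes constants that depend only on $d$, and not on $c_0$. Let $\theta=\varepsilon/C_1$, where the constant $C_1\ge1$ is fixed in Step 4. The constant $c_0$ is chosen last.

*Step 1. A polynomial approximation.* For $x\in[-1,1]$, let $p(x)$ be the expected sign of a sum of $t$ independent $\pm1$ variables of mean $x$. This is a polynomial of degree at most $t$ with $|p|\le1$ on $[-1,1]$. By Hoeffding's inequality, $|p(x)-\operatorname{sgn}x|\le2e^{-tg^2/2}$ for $g\le|x|\le1$. For $c_0$ large, $\Theta=p(X)$ therefore satisfies

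$$\|\Theta\|\le1,\qquad\|\Theta-\operatorname{sgn}X\|\le\eta:=\frac{\theta^2}{kR^d}.\tag{4.1}$$

Lemma 2.1(b) with $r=1$ gives a splitting

$$\Theta=N+L,\qquad N\text{ of reach at most }s:=2t\le R/8,\qquad\operatorname{rk}_{2R}(L)\le CtmR^d.\tag{4.2}$$

Put $\nu=t^2(kR^{d-2}+mR^d)$ and $\nu_1=t\nu\theta^{-4}$. Write $Y\equiv Y'$ if $\operatorname{rank}(Y-Y')\le C\nu$. Call a matrix *negligible* if it is the sum of one of rank at most $C\nu_1$ and one of norm at most $C\theta$.

Partition $\mathbb Z^d$ into the boxes $\omega_a=Ra+[0,R)^d$, and write $\chi_a=\chi_{\omega_a}$. For $x\in\omega_a$ let

$$\operatorname{dep}_i(x)=\min\{x_i-Ra_i,\ R(a_i+1)-1-x_i\}$$

be its depth in direction $i$. Call $x$ an *edge site* if $\operatorname{dep}_i(x)<4s$ for at least two indices $i$. The edge sites of one box carry at most $Cks^2R^{d-2}\le C\nu$ coordinates.

In the next two steps we decompose the identity into local orthogonal projections $\Pi$ for which $(I-\Pi)\Theta\Pi$ is negligible.

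*Step 2. Faces.* Let $f$ be the face between $\omega_a$ and $\omega_{a+e_i}$. Its *slab* $\omega_f$ consists of the sites $x$ of these two boxes with

$$-s\le x_i-R(a_i+1)<s,\qquad\operatorname{dep}_j(x)\ge s\quad(j\ne i).$$

Different faces have disjoint slabs. Let $\sigma$ be the diagonal matrix equal to $1$ where $x_i\ge R(a_i+1)$ and to $-1$ elsewhere. For any matrix $Y$ put

$$Y^\sigma=\tfrac12(Y-\sigma Y\sigma),\qquad Y_f=\chi_{\omega_f}Y^\sigma\chi_{\omega_f}.$$

Thus $Y^\sigma$ keeps the entries that cross the hyperplane of $f$, and $\|Y_f\|\le\|Y^\sigma\|\le\|Y\|$.

Let $\omega^\circ$ be the set of non-edge sites within distance $s$ of $\omega_f$. These sites lie in the two boxes and have $\operatorname{dep}_j\ge4s$ for all $j\ne i$. We claim that

$$[\Theta,\Theta_f^2]\equiv[N,N_f^2]\equiv\chi_{\omega^\circ}[N,N_f^2]=\chi_{\omega^\circ}[N,(N^\sigma)^2]\equiv\chi_{\omega^\circ}[\Theta,(\Theta^\sigma)^2].\tag{4.3}$$

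The first relation follows from (4.2), since each occurrence of $L$ is multiplied on at least one side by $\chi_{\omega_f}$. The second holds because all other nonzero rows of $[N,N_f^2]$ belong to edge sites of the two boxes.

For the equality, note that three steps of length at most $s$ from $\omega^\circ$ visit only sites of the two boxes with $\operatorname{dep}_j\ge s$ for $j\ne i$. If one of these steps crosses the hyperplane, both of its ends lie in $\omega_f$.

For the last relation, telescope the difference of the triple products so that only the matrices $N$ and $N^\sigma$ stand between $\chi_{\omega^\circ}$ and the factor $L$ or $L^\sigma$. Only rows of that factor in the two boxes then contribute, and (4.2) applies.

By Lemma 3.2 and (4.1), $\|[\Theta,(\Theta^\sigma)^2]\|\le6\eta$. The last matrix in (4.3) has rank at most $2kR^d$, so its trace norm is at most $12$. The first and last matrices in (4.3) differ by a matrix of rank at most $C\nu$ and norm at most $4$. Therefore

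$$\big\|[\Theta,\Theta_f^2]\big\|_1\le C\nu .$$

Apply Lemma 3.1 with $Y=\Theta_f^2$, $q=kR^d$ and $\tau_0=\theta^2$, and note that $\lceil\log_2(q+1)\rceil\le Ct$. We obtain a spectral projection $\Pi_f$ of $\Theta_f^2$, supported in $\omega_f$, with

$$\|\Theta_f(I-\Pi_f)\|\le\theta,\qquad\|(I-\Pi_f)\Theta\Pi_f\|_F^2\le Ct\nu\theta^{-2}.\tag{4.4}$$

At most $C\nu_1$ singular values of $(I-\Pi_f)\Theta\Pi_f$ exceed $\theta$, so this matrix is negligible.

*Step 3. Boxes.* The matrix $\Theta_f^2$ commutes with $\sigma$ and is supported in $\omega_f$. Hence $\Pi_f$ commutes with every $\chi_a$. Put

$$\Pi_a=\chi_a\Big(I-\sum_f\Pi_f\Big).$$

The $\Pi_a$ and $\Pi_f$ are mutually orthogonal projections with sum $I$.

Fix a box $\omega_a$, and let sums over $f$ now run over its $2d$ faces. Write $I-\Pi_a=\sum_f\Pi_f+E$. Then $E$ is an orthogonal projection with $E\chi_a=0$. Each matrix $\Pi_f\Theta\Pi_a=\Pi_f\Theta(I-\Pi_f)\Pi_a$ is negligible by Step 2.

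Next, suppose that a non-edge site $x\in\omega_a$ is within distance $s$ of a site $y\notin\omega_a$. Then $x$ and $y$ lie in the same slab, on opposite sides of its face. Together with (4.2), this gives

$$(I-\chi_a)\Theta\chi_a\equiv(I-\chi_a)N\chi_a\equiv\sum_fN_f\chi_a\equiv\sum_f\Theta_f\chi_a .$$

Consequently $E\Theta\Pi_a\equiv\sum_fE\Theta_f(I-\Pi_f)\Pi_a$. The last sum has norm at most $2d\theta$ by (4.4). Thus $(I-\Pi_a)\Theta\Pi_a$ is negligible.

*Step 4. The columns of $U$.* Let $\Pi$ be any of the projections $\Pi_a,\Pi_f$. Put $Y=(I-\Pi)\Theta\Pi$, and let $\Theta_\Pi$ be the compression of $\Theta$ to $\operatorname{Range}(\Pi)$. On that space,

$$I-\Theta_\Pi^2=Y^TY+\Pi(I-\Theta^2)\Pi .$$

Here $Y$ is negligible and $\|I-\Theta^2\|\le2\theta^2$. Hence all but $C\nu_1$ eigenvalues $\mu$ of $\Theta_\Pi$ satisfy $1-|\mu|\le1-\mu^2\le C\theta^2$. For $C_1$ large these eigenvalues are nonzero. Let $\mathcal E_\pm$ be the span of their eigenvectors with $\pm\mu>0$. For $\mathbf y\in\mathcal E_\pm$,

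$$\|(\Theta\mp I)\mathbf y\|^2\le2\|\mathbf y\|^2\mp2\mathbf y^T\Theta\mathbf y\le C\theta^2\|\mathbf y\|^2.\tag{4.5}$$

Let

$$\mathcal K_\pm=\{\mathbf y\in\mathcal E_\pm:\ L\mathbf y=0,\ Z\mathbf y=0\}.$$

These constraints remove at most $C\nu$ dimensions, because $\Pi$ is supported in a cube of side $2R$. Put orthonormal bases of $\mathcal K_+$ and $\mathcal K_-$ into $U_+$ and $U_-$. Put an orthonormal basis of the orthogonal complement of $\mathcal K_+\oplus\mathcal K_-$ in $\operatorname{Range}(\Pi)$ into $U_c$.

Give the label $a$ to the columns that come from $\omega_a$ and from the faces between $\omega_a$ and $\omega_{a+e_i}$, $1\le i\le d$. Then $U$ is orthogonal, and assertions 1 and 2 hold. At most $C\nu_1$ columns of $U_c$ share a label, which gives the multiplicity bound in assertion 4.

For $\mathbf y\in\mathcal K_\pm$, the vector $(\Theta\mp I)\mathbf y=(N\mp I)\mathbf y$ is supported within distance $s$ of $Ra+[0,2R)^d$. These sets have bounded overlap as $\Pi$ varies. Summing (4.5) therefore gives the global estimate $\|(\Theta\mp I)U_\pm\|\le C\theta$.

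Put $X'=U_c^T\Theta U_c$. By symmetry and (4.1),

$$\big\|U^T(\operatorname{sgn}X)U-\operatorname{diag}(I,-I,X')\big\|\le C_2\theta,$$

where $C_2$ depends only on $d$. The eigenvalues of $X'$ are thus within $C_2\theta$ of $\pm1$, and $\|X'\|\le1$. Taking $C_1\ge2C_2$ proves assertion 3.

*Step 5. The structure of $X'$.* Given $r\ge1$, put $r'=\lfloor rR/(2t)\rfloor\ge rR/(4t)$. Lemma 2.1(b) at scale $r'$ gives $\Theta=N'+L'$, where $N'$ has reach at most $rR$ and $\operatorname{rk}_{2rR}(L')\le tm(12t)^d$.

By assertion 1, $U_c^TN'U_c$ has reach at most $r+1\le2r$. The columns whose labels lie in a cube of side $r$ are supported in a cube of side $2rR$. Hence $\operatorname{rk}_r(U_c^TL'U_c)\le Ct^4m\le\lambda m$. □

### 4.2. Analysis of the multilevel transformation

**Theorem 4.2.** *Let $X\in\mathcal H(m)$ be symmetric on a lattice space of multiplicity at most $k$, and let its eigenvalues have moduli in $[g,1]$ with $g>0$. Let $\Psi\in\mathcal H(m)$ map this space into a second lattice space. Assume that the sites of both spaces lie in $\{0,\dots,H-1\}^d$, where $d\in\{2,3\}$. For $0<\varepsilon<1$ and $0<\alpha<2$ there is an orthogonal matrix $U=[U_+,U_-]$ such that:*

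1. *$\|U^T(\operatorname{sgn}X)U-\operatorname{diag}(I,-I)\|\le\varepsilon$;*
2. *$U$ and $U^T$ can be applied in at most $CH^d$ operations;*
3. *for every $D\ge1$, at most $CH^dD^{-\alpha}$ columns of $\Psi U$ have support of diameter greater than $D$.*

*The constant $C$ depends only on $d,k,m,g,\varepsilon$ and $\alpha$.*

*Proof.* We may assume $k,m\ge1$ and $g\le\frac12$. Put $\delta=\min\{1/20,(2-\alpha)/5\}$. For an integer $r_0\ge3$ chosen below, define

$$R_j=\lceil r_j^\delta\rceil,\qquad r_{j+1}=R_jr_j,\qquad\varepsilon_j=2^{-j-1}\varepsilon .$$

If $H\le r_0$, the dimension is bounded and we simply diagonalize $X$. Assume $H>r_0$.

*The construction.* Merge each cube $r_0a+[0,r_0)^d$ into one site $a$, and call the resulting matrix $X_0$. It still lies in $\mathcal H(m)$.

At stage $j$, as long as $r_{j+1}<H$, apply Theorem 4.1 to $X_j$ with parameters $R_j$ and $\varepsilon_j$. Call the outputs $U^{(j)}$ and $X_{j+1}$, and the associated numbers $t_j$ and $\lambda_j$. At the first stage with $r_{j+1}\ge H$, let $U^{(j)}=[U^{(j)}_+,U^{(j)}_-]$ diagonalize $X_j$, and stop.

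Put $T_0=I$ and $T_{j+1}=T_jU_c^{(j)}$. Let $U_\pm$ collect the columns of all the matrices $T_jU^{(j)}_\pm$. Then $U$ is orthogonal, and assertion 1 follows from $\sum_j\varepsilon_j\le\varepsilon$.

By induction, a column of $T_j$ with label $a$ is supported in the original cube $r_ja+[0,3r_j)^d$. Indeed, $T_j$ maps vectors supported in a cube of side $2R_j$ to vectors supported in a cube of side $(2R_j+2)r_j\le3r_{j+1}$.

It remains to specify $Z$. At stage $j$, split $\Psi=N_r+L_r$ with $r=3r_{j+1}$, and take $Z=L_rT_j$. This choice is admissible by the preceding paragraph. It gives $\Psi T_jU^{(j)}_\pm=N_rT_jU^{(j)}_\pm$. Therefore

$$\text{the columns of }\Psi U\text{ from stage }j\text{ have support of diameter at most }15r_{j+1}.\tag{4.6}$$

This also holds at the last stage, where $r_{j+1}\ge H$.

*The parameters.* Let $k_j$ be the multiplicity at stage $j$, or $1$ if the space is trivial. The columns of $T_j$ are orthonormal, so their supports give $k_j\le k(3r_j)^d$. Also $2^j\le r_j$. Hence $t_j\le C\log r_j$, with $C$ independent of $r_0$. We fix $r_0$ so large that the hypothesis $R_j\ge16t_j$ holds at every stage.

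Put $\Lambda_j=\lambda_0\cdots\lambda_{j-1}$, so that $X_j\in\mathcal H(\Lambda_jm)$. We have $\lambda_j\le C16^j\log^4r_j$. Since $\log r_j\ge(1+\delta)^j$, we also have $j\le C\log\log r_j$. It follows that $\log\Lambda_j\le C(1+\log\log r_j)^2$, and therefore

$$(j+1)\Lambda_j\le Cr_j^\delta .$$

The multiplicity bound of Theorem 4.1 gives

$$\frac{k_{j+1}}{\Lambda_{j+1}r_{j+1}^{d-2}}\le\frac{k_j}{\Lambda_jr_j^{d-2}}+mR_j^2 .$$

Summing, and using $k_0\le kr_0^d$, we obtain

$$k_j\le\Lambda_jr_j^{d-2}\big(kr_0^2+4jm\,r_j^{2\delta}\big)\le Cr_j^{d-2+3\delta}.$$

Stage $j$ has at most $(2H/r_j)^d$ sites. Its dimension $n_j$ therefore satisfies

$$n_j\le CH^dr_j^{-2+3\delta}.\tag{4.7}$$

*The cost and the supports.* Since $d\le3$, each column of $U^{(j)}$ has at most $k_j(2R_j)^d\le Cr_j^{1+6\delta}$ nonzeros. By (4.7), $U^{(j)}$ has at most $CH^dr_j^{-1+9\delta}$ nonzeros. These bounds sum to $CH^d$, which proves assertion 2.

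By (4.6), a column of diameter greater than $D$ comes from a stage with $30r_j^{1+\delta}>D$. Apply (4.7) to the first such stage. The number of these columns is at most $CH^dD^{-(2-3\delta)/(1+\delta)}$. Finally, $(2-3\delta)/(1+\delta)\ge2-5\delta\ge\alpha$. □

## 5. Hierarchical bases and preconditioners

We can now prove the main result. We allow $B$ to be singular, so that subspaces are covered too. When $B$ is spectrally equivalent to $A^{-1}$, the two bases are square matrices.

**Theorem 5.1.** *Let $d\in\{2,3\}$, and let $B$ be the preconditioner of a $b$-local multigrid method for the s.p.d. matrix $A$. Assume that the nonzero eigenvalues of $BA$ lie in $[1/K,1]$. Then, for $0<\varepsilon<1$ and $0<\alpha<2$, the space $\operatorname{Range}(B)$ has $(C,\alpha)$-hierarchical bases $\Phi$ and $\widehat\Phi$ with*

$$(1-\varepsilon)B\preceq\Phi\Phi^T\preceq B,\qquad\|\widehat\Phi^TA\widehat\Phi-I\|\le\varepsilon.\tag{5.1}$$

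*The constant $C$ depends only on $d,b,K,\varepsilon$ and $\alpha$.*

*Proof.* Let $F$ be the frame (2.5), and put $\Gamma=F^TAF$. The nonzero eigenvalues of $\Gamma$ are those of $BA$. Let $Q$ be the orthogonal projection onto $\operatorname{Range}(\Gamma)=\operatorname{Range}(F^T)$, and put

$$X=\Gamma-\frac1{2K}I .$$

The eigenvalues of $X$ have moduli in $[1/(2K),1]$, and $\operatorname{sgn}X=2Q-I$. By Lemmas 2.1(a) and 2.2, $X$ and $F$ lie in $\mathcal H(m)$ for some $m$ that depends only on $b$ and $d$.

Apply Theorem 4.2 with $\Psi=F$. Its first assertion gives

$$\|Q-U_+U_+^T\|\le\varepsilon/2.\tag{5.2}$$

Orthogonal projections at distance less than one have the same rank. Hence $U_+$ has exactly $\operatorname{rank}B$ columns.

Put $\Phi=FU_+$. Then $\Phi\Phi^T\preceq FF^T=B$. Since $F=FQ$,

$$B-\Phi\Phi^T=F(Q-U_+U_+^T)F^T\preceq\tfrac\varepsilon2B .$$

This proves the first part of (5.1). It also shows that $\operatorname{Range}(\Phi)=\operatorname{Range}(B)$, so the columns of $\Phi$ form a basis of that space. The two conditions of Definition 2.3 follow from Theorem 4.2, the bound $H^d\le bn$, and the cost of applying $F$.

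For $\widehat\Phi$, choose a polynomial $q$, depending only on $K$ and $\varepsilon$, with $|xq(x)^2-1|\le\varepsilon/2$ on $[1/K,1]$. Put $\Psi=Fq(\Gamma)$. Then

$$\|\Psi^TA\Psi-Q\|=\|\Gamma q(\Gamma)^2-Q\|\le\varepsilon/2 .$$

The matrices $\Psi$ and $\Psi^T$ can be applied in $O(n)$ operations. By Lemma 2.1(a), $\Psi\in\mathcal H(m')$ for some $m'\ge m$ that depends only on $d,b,K,\varepsilon$.

Apply Theorem 4.2 with this $\Psi$, and put $\widehat\Phi=\Psi U_+$. Estimate (5.2) holds again, so $\|U_+^TQU_+-I\|\le\varepsilon/2$. The second part of (5.1) follows. Thus $\widehat\Phi$ has $\operatorname{rank}B$ independent columns, and they lie in $\operatorname{Range}(F)=\operatorname{Range}(B)$. Definition 2.3 is verified as before. □

By (2.4), Theorem 5.1 applies with $K=2/(1-\varrho)$ to every local V-cycle of the kind described in Section 2.2 that has convergence factor $\varrho<1$. In the language of [8], it gives good direct decompositions on all levels at once.

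**Corollary 5.1.** *In Theorem 5.1, let $B$ be nonsingular and $\varepsilon<\frac12$. Split the columns of $\widehat\Phi$ in any way as $[S,P]$, for example by diameter. Then the cosine of the $A$-angle between $\operatorname{Range}(S)$ and $\operatorname{Range}(P)$ is at most $\gamma=\varepsilon/(1-\varepsilon)$. The two-level hierarchical basis preconditioner of [8, Definition 2.1], with $M_s=(1+\varepsilon)I$, has condition number at most*

$$\frac{1+\varepsilon}{(1-\varepsilon)(1-\gamma^2)} .$$

*Proof.* By (5.1), $\|S^TAP\|\le\varepsilon$, and the eigenvalues of $A_s=S^TAS$ and $P^TAP$ lie in $[1-\varepsilon,1+\varepsilon]$. This gives the bound on the angle. Theorem 4.2 of [8] bounds the condition number by $(1-\gamma^2)^{-1}\lambda_{\max}(A_s^{-1}\widetilde M_s)$, where $\widetilde M_s=M_s(2M_s-A_s)^{-1}M_s$. Since $A_s\preceq M_s$, we have $\widetilde M_s\preceq M_s$. □

**Remark 5.1.** For $d=2$, Theorem 5.1 fails for every $\alpha>2$. Let $A$ be the five-point Dirichlet Laplacian on an $H\times H$ grid, and let $\Phi$ be any basis for which $\Phi^TA\Phi$ has bounded condition number.

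Let $\mathbf v$ be a combination of columns of diameter at most an integer $D\ge1$. Grouping these columns by location writes $\mathbf v=\sum_a\mathbf v_a$, with supports in squares of side $3D$ that have bounded overlap. The discrete Friedrichs inequality and the stability of $\Phi$ give

$$\|\mathbf v\|^2\le CD^2\sum_a\mathbf v_a^TA\mathbf v_a\le CD^2\,\mathbf v^TA\mathbf v .$$

By the min–max principle, the number of remaining columns is at least the number of eigenvalues of $A$ below $1/(CD^2)$. This is at least $cnD^{-2}$ for $D\le cH$, with some $c>0$. We do not know whether exponents $2\le\alpha\le3$ are always attainable for $d=3$.

## 6. Hierarchical bases in $H(\mathrm{curl})$ and $H(\mathrm{div})$

Let $\Omega\subset\mathbb R^3$ be a convex polyhedron. Consider a nested quasi-uniform family of tetrahedral meshes, obtained from a fixed mesh by repeatedly halving the mesh size. Let $V_h$ be the Nédélec space, with $\mathcal D=\operatorname{curl}$, or the Raviart–Thomas space, with $\mathcal D=\operatorname{div}$, of a fixed degree. For $\kappa>0$, let $A_\kappa$ be the matrix of

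$$(u,v)_{L^2}+\kappa^2(\mathcal Du,\mathcal Dv)_{L^2}$$

in the standard basis of $V_h$.

Arnold, Falk and Winther [1] proved that the V-cycle with a suitably damped additive vertex-patch smoother has a convergence factor $\varrho<1$ that is independent of $h$, $\kappa$ and the number of levels. Assign each degree of freedom and each patch to a nearest point of a lattice of spacing $h$. Then (2.3) defines a $b$-local method, with $b$ independent of $h$ and $\kappa$.

**Theorem 6.1.** *In this setting, let $0<\varepsilon<1$ and $0<\alpha<2$. There is a constant $C$, independent of $h$ and $\kappa$, such that the following hold.*

1. *For each $\kappa$, the space $V_h$ has a $(C,\alpha)$-hierarchical basis $\widehat\Phi$ with $\|\widehat\Phi^TA_\kappa\widehat\Phi-I\|\le\varepsilon$.*
2. *The subspace $\{v\in V_h:\mathcal Dv=0\}$ has a $(C,\alpha)$-hierarchical basis whose $L^2$ Gram matrix is within $\varepsilon$ of $I$.*

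*Proof.* The first assertion follows from (2.4) and Theorem 5.1.

For the second, fix the mesh and let $\kappa\to\infty$. The matrices $G_l$ stay bounded, because the patch matrices increase with $\kappa$. The energy projections onto the patch spaces also stay bounded. Indeed, let $z_\kappa$ be the projection of $v$, and let $z$ minimize $\|\mathcal D(v-z)\|_{L^2}$ over the same patch space. Comparing energies gives $\|v-z_\kappa\|_{L^2}\le\|v-z\|_{L^2}$. Hence the matrices $P_l$ in (2.3) stay bounded.

Along a subsequence, all $G_l$ and $P_l$ therefore converge. Their limits have the same bounds on reach. They define a $b$-local method for the mass matrix $\mathcal M$, with preconditioner $B_\infty$.

Let the columns of $Y$ be an $\mathcal M$-orthonormal basis of the kernel of $\mathcal D$ in $V_h$. Then $A_\kappa^{-1}\to YY^T$, and (2.4) gives

$$\tfrac12(1-\varrho)YY^T\preceq B_\infty\preceq YY^T .$$

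Thus $\operatorname{Range}(B_\infty)$ is that kernel, and the nonzero eigenvalues of $B_\infty\mathcal M$ lie in $[(1-\varrho)/2,1]$. Theorem 5.1 with $A=\mathcal M$ completes the proof. □

## REFERENCES

1. D. N. Arnold, R. S. Falk and R. Winther, "*Multigrid in H(div) and H(curl)*", Numerische Mathematik **85**(2000), pp. 197–217.
2. O. Axelsson and P. S. Vassilevski, "*Algebraic multilevel preconditioning methods, I*", Numerische Mathematik **56**(1989), pp. 157–177.
3. J. Batson, D. A. Spielman and N. Srivastava, "*Twice-Ramanujan sparsifiers*", SIAM Journal on Computing **41**(2012), pp. 1704–1721.
4. J. H. Bramble, J. E. Pasciak and J. Xu, "*Parallel multilevel preconditioners*", Mathematics of Computation **55**(1990), pp. 1–22.
5. J. M. Carnicer, W. Dahmen and J. M. Peña, "*Local decomposition of refinable spaces and wavelets*", Applied and Computational Harmonic Analysis **3**(1996), pp. 127–153.
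6. W. Dahmen and R. Stevenson, "*Element-by-element construction of wavelets satisfying stability and moment conditions*", SIAM Journal on Numerical Analysis **37**(1999), pp. 319–352.
7. E. B. Davies, "*Lipschitz continuity of functions of operators in the Schatten classes*", Journal of the London Mathematical Society **37**(1988), pp. 148–157.
8. R. D. Falgout, P. S. Vassilevski and L. T. Zikatanov, "*On two-grid convergence estimates*", Numerical Linear Algebra with Applications **12**(2005), pp. 471–494.
9. M. Griebel, "*Multilevel algorithms considered as iterative methods on semidefinite systems*", SIAM Journal on Scientific Computing **15**(1994), pp. 547–565.
10. W. Hackbusch, "*Hierarchical Matrices: Algorithms and Analysis*", Springer, 2015.
11. J. Haegeman, B. Swingle, M. Walter, J. Cotler, G. Evenbly and V. B. Scholz, "*Rigorous free-fermion entanglement renormalization from wavelet theory*", Physical Review X **8**(2018), 011003.
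12. P. R. Halmos, "*Two subspaces*", Transactions of the American Mathematical Society **144**(1969), pp. 381–389.
13. K. L. Ho and L. Ying, "*Hierarchical interpolative factorization for elliptic operators: differential equations*", Communications on Pure and Applied Mathematics **69**(2016), pp. 1415–1451.
14. O. A. Krzysik, B. S. Southworth and H. Al Daas, "*Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*", arXiv:2606.18404, 2026.
15. S. Kwapień and A. Pełczyński, "*The main triangle projection in matrix spaces and its applications*", Studia Mathematica **34**(1970), pp. 43–68.
16. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman, "*Sparsified Cholesky and multigrid solvers for connection Laplacians*", Proceedings of the 48th ACM Symposium on Theory of Computing, 2016, pp. 842–850.
17. M. E. G. Ong, "*Hierarchical basis preconditioners in three dimensions*", SIAM Journal on Scientific Computing **18**(1997), pp. 479–498.
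18. P. Oswald, "*Multilevel Finite Element Approximation*", Teubner, 1994.
19. H. Owhadi and C. Scovel, "*Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization*", Cambridge University Press, 2019.
20. P. S. Vassilevski and J. Wang, "*Stabilizing the hierarchical basis by approximate wavelets, I: Theory*", Numerical Linear Algebra with Applications **4**(1997), pp. 103–126.
21. G. Vidal, "*Entanglement renormalization*", Physical Review Letters **99**(2007), 220405.
22. H. Yserentant, "*On the multi-level splitting of finite element spaces*", Numerische Mathematik **49**(1986), pp. 379–412.
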